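\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem*{condition*}{Monotonicity Condition}

\title{Exacerbation of Representation Disparity in Sequential Decision Making: a Short Proof via Returning Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that is retrained on its own users can gradually drive away the group it serves less well. Zhang, Khalili, Tekin and Liu \cite{zktl} proved that, under a monotonicity condition, an initial gap between two groups' retention rates worsens representation disparity at every later step, even if each decision meets a fairness constraint. We give a simpler proof of their theorem. The disparity factors as the disparity among returning users times the share of the favored group who are returning users. Both factors are positive and increasing, and the theorem follows. The same proof works under a non-strict monotonicity condition, which holds for any fixed loss minimization problem in which retention does not increase with loss.
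\end{abstract}

\section{Introduction}
The users of a machine learning service often supply the data for its next version. If one demographic group is served poorly, its members leave more often, the group carries less weight in training, and it may be served still worse afterwards. Speech recognition for speakers with minority accents is a standard example \cite{hashimoto}.

Imposing a fairness criterion in each round need not stop this process. The main general result of \cite{zktl}, Theorem~1 there, states that the ratio of the two group sizes keeps moving in the direction of its first step while the retention rates keep moving apart. The difficulty comes from new arrivals. Unequal retention pushes the population ratio away from the ratio of arrivals, the arrivals pull it back, and one must show that the push wins at every step.

In this paper we separate returning users from new ones. New users arrive in exactly the arrival ratio, so they only dilute the disparity found among returning users. This dilution weakens as the favored group grows. The two effects therefore change in the same direction over time, and no estimate is needed to weigh one against the other.

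The closest work is the original proof \cite[Appendix~C]{zktl}, which is the only earlier proof we know of. It freezes the retention rates, expands the dynamics over two steps, and applies a four-parameter rational inequality. That inequality is proved separately by comparing two quadratics through their derivatives. We keep the induction on time and replace the rest with a one-step identity. Appendix~\ref{app:related} compares the proofs and discusses other work.

Section~\ref{sec:problem} recalls the model, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} concludes. The appendices contain the notation and the proofs, which use no outside result.

\section{Problem Formulation}\label{sec:problem}
We use the model of \cite{zktl}. At time $t\geq1$, group $G_k$, $k\in\{a,b\}$, has expected size $N_k(t)>0$ and makes up a fraction $\overline{\alpha}_k(t)=N_k(t)/(N_a(t)+N_b(t))$ of the population. The decision $(\theta_a(t),\theta_b(t))$ solves the \emph{one-shot problem}
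\begin{equation}\label{eq:opt}
\min_{\theta_a,\theta_b}\ \overline{\alpha}_a(t)O_{a,t}(\theta_a)+\overline{\alpha}_b(t)O_{b,t}(\theta_b)
\quad\text{s.t.}\quad \Gamma_{\mathcal C,t}(\theta_a,\theta_b)=0,
\end{equation}
where $O_{k,t}$ is the objective for $G_k$ and $\Gamma_{\mathcal C,t}$ encodes a fairness criterion $\mathcal C$. Both may vary with time. The decision determines retention rates $\pi_{k,t}:=\pi_{k,t}(\theta_k(t))\in[0,1]$, and $\beta_k>0$ new users join $G_k$ in each round:
\begin{equation}\label{eq:dyn}
N_k(t+1)=\pi_{k,t}N_k(t)+\beta_k,\qquad k\in\{a,b\}.
\end{equation}
We write the population ratio and the arrival ratio as
\[
r_t=\frac{\overline{\alpha}_a(t)}{\overline{\alpha}_b(t)}=\frac{N_a(t)}{N_b(t)},\qquad c=\frac{\beta_a}{\beta_b}.
\]

\section{Analysis of Representation Disparity through Returning Users}\label{sec:analysis}
The one-shot problems enter the analysis only through the following condition from \cite{zktl}.

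\begin{condition*}
Two one-shot problems satisfy this condition if, whenever they are solved with different ratios $\overline{\alpha}_a/\overline{\alpha}_b$, the one with the smaller ratio gives $G_a$ a strictly lower retention rate and $G_b$ a strictly higher one.
\end{condition*}

The theorem has two strict cases and an equality case. For the equality case only, we use the \emph{tie convention} that $r_{t+1}=r_t$ implies $\pi_{k,t+1}=\pi_{k,t}$ for both groups. This is left implicit in \cite{zktl}. Appendix~\ref{app:ties} shows that it is automatic when retention depends continuously on the ratio, and that the equality case is false without it.

\begin{theorem}\label{thm:main}
[Exacerbation of representation disparity; Theorem~1 of \cite{zktl}] Let the population follow \eqref{eq:opt} and \eqref{eq:dyn}, with $r_1=c$ and $N_k(2)>N_k(1)$ for $k\in\{a,b\}$. Suppose that every two consecutive one-shot problems satisfy the monotonicity condition. Let $\diamond\in\{<,=,>\}$ be the relation for which $\pi_{a,1}\diamond\pi_{b,1}$. Then for all $t\geq1$,
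\[
r_{t+1}\diamond r_t
\qquad\text{and}\qquad
\pi_{a,t+1}\diamond\pi_{a,t}\diamond\pi_{b,t}\diamond\pi_{b,t+1}.
\]
\end{theorem}

\subsection{Factoring the disparity}
Suppose $G_b$ is the favored group, so that $\pi_{a,1}<\pi_{b,1}$. The proof, given in Appendix~\ref{app:main}, rests on the identity
\begin{equation}\label{eq:key}
c-r_{t+1}
=\underbrace{\Big(c-r_t\frac{\pi_{a,t}}{\pi_{b,t}}\Big)}_{D_t}\;
\underbrace{\Big(1-\frac{\beta_b}{N_b(t+1)}\Big)}_{S_t}.
\end{equation}
Among users who return at time $t+1$, the ratio of $G_a$ to $G_b$ is $r_t\pi_{a,t}/\pi_{b,t}$. Thus $D_t$ is the disparity among returning users, while $S_t$ is the share of $G_b$ who are returning users.

When $r_t$ falls, the monotonicity condition lowers $\pi_{a,t}$ and raises $\pi_{b,t}$, so $D_t$ rises. A growing group whose retention improves keeps growing, so $S_t$ rises too. By \eqref{eq:key}, the ratio falls again.

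\subsection{Fixed one-shot problems}
The growth of $S_t$ is already enough to make the ratio fall strictly, so the retention rates need only be weakly monotone. This has the following consequence.

\begin{theorem}\label{thm:fixed}
[Exacerbation without strict monotonicity] Suppose that the objectives $O_{k,t}=O_k$ and the feasible set of \eqref{eq:opt} do not depend on $t$, and that $\pi_{k,t}=h_k(O_k(\theta_k(t)))$ for non-increasing functions $h_k$. If $r_1=c$, $\pi_{a,1}<\pi_{b,1}$ and $N_b(2)>N_b(1)$, then $r_t$ is strictly decreasing, whichever minimizer is chosen in each round.
\end{theorem}

Theorem~2 of \cite{zktl} obtains the monotonicity condition in this setting by assuming that every change in the proportions changes both groups' objective values. Theorem~\ref{thm:fixed} needs no such assumption. For example, it covers a finite set of classifiers, where the strict condition cannot hold.

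\section{Conclusion}\label{sec:conclusion}
The exacerbation theorem of \cite{zktl} follows from writing the disparity as a product of two positive increasing factors. This also explains the hypotheses. The initial retention gap makes the first factor positive, the initial growth starts the second factor rising, and the monotonicity condition keeps both rising.

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Notation table}
\begin{center}
\begin{tabular}{l|l}
\hline
Notation & Description\\ \hline
$N_k(t)$, $\overline{\alpha}_k(t)$ & size and population share of $G_k$ in round $t$\\
$\pi_{k,t}$ & fraction of $G_k$ that stays from round $t$ to round $t+1$\\
$\beta_k$ & new members of $G_k$ per round\\
$r_t$, $c$ & population ratio $N_a(t)/N_b(t)$ and arrival ratio $\beta_a/\beta_b$\\
$D_t$, $S_t$ & the two factors in \eqref{eq:key}\\ \hline
\end{tabular}
\end{center}

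\section{Related Work}\label{app:related}
The proof in \cite{zktl} is built on its Lemma~3, the inequality
\[
\frac{1+p+xp^2}{1+q+yq^2}\leq\frac{1+xp}{1+yq}
\]
for $p,q\in[0,1]$ with $y\geq x>1$, $q-p>1/x-1/y$ and $y<1/(1-q)$. Each induction step there verifies these side conditions, applies the lemma to a system with frozen retention rates, and compares that system with the true one. None of these steps occurs below. We do take from \cite{zktl} the idea of carrying the growth of $G_b$ through the induction, where it appears as $N_b(t)<\beta_b/(1-\pi_{b,t})$. The exchange argument in Appendix~\ref{app:fixed} is standard and is also used in \cite[Appendix~D]{zktl}.

Identity \eqref{eq:key} is an instance of the classical fact that the mediant of two fractions is a weighted average of them. The induction follows a familiar principle for order-preserving maps: an orbit whose first step is increasing keeps increasing (see \cite{hs}). Our contribution is to apply these ideas to the pair $(c-r_t,N_b(t))$.

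Dynamics \eqref{eq:dyn} with loss-driven retention appear earlier in \cite{hashimoto}, which studies the local instability of fixed points through the Jacobian. The survey \cite{survey} describes the exacerbation result and refers to \cite{zktl} for details. Related feedback loops are analyzed with a potential function for several learners in \cite{dean}, and with differential equations for recommendation systems in \cite{stay}. These two papers use different population models.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Since $c\beta_b=\beta_a$, the arrivals cancel in
\begin{equation}\label{eq:cancel}
cN_b(t+1)-N_a(t+1)=(c\,\pi_{b,t}-r_t\pi_{a,t})\,N_b(t).
\end{equation}
When $\pi_{b,t}>0$, substitute $N_b(t)=(N_b(t+1)-\beta_b)/\pi_{b,t}$ and divide by $N_b(t+1)$. This gives \eqref{eq:key}, that is, $c-r_{t+1}=D_tS_t$.

Let $\pi_{a,1}<\pi_{b,1}$. We show by induction that for all $t\geq1$,
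\begin{equation}\label{eq:ind}
r_{t+1}<r_t\qquad\text{and}\qquad N_b(t+1)>N_b(t).
\end{equation}

\noindent\textbf{Base Case:} From $r_1=c$ and $0\leq\pi_{a,1}<\pi_{b,1}$ we get $D_1>0$ and $S_1>0$. Hence $r_2<c=r_1$. The inequality $N_b(2)>N_b(1)$ is assumed.

\medskip
\noindent\textbf{Induction Step:} Assume \eqref{eq:ind} at times $1,\dots,t$. The monotonicity condition gives
\begin{equation}\label{eq:chain}
\pi_{a,t+1}\leq\dots\leq\pi_{a,1}<\pi_{b,1}\leq\dots\leq\pi_{b,t+1}.
\end{equation}
Therefore
\[
N_b(t+2)=\pi_{b,t+1}N_b(t+1)+\beta_b>\pi_{b,t}N_b(t)+\beta_b=N_b(t+1),
\]
and so $S_{t+1}>S_t>0$. Also $r_s\pi_{a,s}/\pi_{b,s}$ is non-increasing for $1\leq s\leq t+1$, so $D_{t+1}\geq D_t\geq D_1>0$. Multiplying,
\[
c-r_{t+2}=D_{t+1}S_{t+1}>D_tS_t=c-r_{t+1}.
\]
This proves \eqref{eq:ind}. Because $r_t$ is strictly decreasing, the monotonicity condition makes every inequality in \eqref{eq:chain} strict, which settles the case ``$<$''.

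\medskip
The case ``$>$'' follows by exchanging the names of the groups. For the case ``$=$'', suppose $r_t=c$ and $\pi_{a,t}=\pi_{b,t}$, as holds at $t=1$. Then \eqref{eq:cancel} gives $r_{t+1}=c$, and the tie convention leaves both rates unchanged. By induction the ratio and both rates are constant. \qed

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}
Suppose $r_{t+1}<r_t$, and put $\Delta_k=O_k(\theta_k(t+1))-O_k(\theta_k(t))$. Each of the two decisions is optimal in its own round and feasible in the other, so
\[
r_{t+1}\Delta_a+\Delta_b\leq0\leq r_t\Delta_a+\Delta_b .
\]
Subtracting gives $\Delta_a\geq0$, and then $\Delta_b\leq-r_{t+1}\Delta_a\leq0$. Hence $\pi_{a,t+1}\leq\pi_{a,t}$ and $\pi_{b,t+1}\geq\pi_{b,t}$. The proof of \eqref{eq:ind} used the monotonicity condition only for these weak inequalities, and it did not use $N_a(2)>N_a(1)$. It therefore applies unchanged. \qed

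\section{More on the equality case}\label{app:ties}
The conclusion of the equality case says that the retention rates are constant, which itself implies the tie convention. The convention thus excludes no instance in which that conclusion is true.

It also follows from the monotonicity condition under continuity. Let $P_{k,t}(r)$ be the retention rate of $G_k$ when the problem of round $t$ is solved with ratio $r$. For $0<\epsilon<r$, the condition gives
\[
P_{a,t}(r-\epsilon)<P_{a,t+1}(r)<P_{a,t}(r+\epsilon),
\]
and the reverse inequalities for $G_b$. If $P_{k,t}$ is continuous at $r$, letting $\epsilon\to0$ yields $P_{k,t+1}(r)=P_{k,t}(r)$.

At a discontinuity the convention cannot be dropped, even if all minimizers are unique.

\begin{example}
\textup{[A jump in retention]} Impose $\theta_a=\theta_b=\theta\in[-1,1]$, and let $O_{a,t}(\theta)=(\theta-1)^2$ and $O_{b,t}(\theta)=(\theta+1)^2$. The unique solution at ratio $r$ is $\theta=(r-1)/(r+1)$, which is strictly increasing in $r$. Set
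\[
\pi_{a,t}(\theta)=\frac{2+\theta+\sigma_t(\theta)}{4},\qquad \pi_{b,t}(\theta)=1-\pi_{a,t}(\theta),
\]
where $\sigma_t(\theta)=\operatorname{sign}\theta$ for $\theta\neq0$, $\sigma_1(0)=0$, and $\sigma_t(0)=1$ for $t\geq2$. If $\theta<\theta'$, then $\sigma_s(\theta)\leq\sigma_t(\theta')$ for all $s,t$, so any two rounds satisfy the monotonicity condition. With $\beta_k=N_k(1)=1$ we have $\pi_{a,1}=\pi_{b,1}=1/2$ and $N_a(2)=N_b(2)=3/2$, yet $\pi_{a,2}=3/4$ and $\pi_{b,2}=1/4$.
\end{example}

\end{document}
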